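# Barzilai-Borwein Steps Need No Line Search for Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent with Barzilai-Borwein (BB) step-sizes is a fast, tuning-free eigensolver in practice. However, the classical global convergence theorem for BB steps covers only convex quadratics, and existing guarantees for the eigenvector problem rely on a line search. In this work, we show that the line search can be dropped. For every real symmetric matrix, any mixture of BB steps, clipped to an arbitrarily wide interval, converges linearly to a leading eigenvector from every start that is not orthogonal to the leading eigenspace. With no safeguard at all, the long BB rule converges from almost every start, and every exceptional trajectory approaches an explicit cycle of length four. The asymptotic rate is at least that of the best constant step-size, and is thus strictly better than that of the shift-and-inverted power method. For the short rule we also give a global, dimension-free iteration bound. The analysis rests on a potential function that is monotone along BB trajectories, although the objective, the gradient norm and the angle to the solution are not.

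## 1 Introduction

Computing a leading eigenvector of a real symmetric matrix $\mathbf B$ is the basic step of principal component analysis and of spectral methods in general. It amounts to the non-convex problem

$$\min_{\mathbf x\in\mathbb R^n:\ \|\mathbf x\|=1}\ -\tfrac12\,\mathbf x^\top\mathbf B\mathbf x. \tag{1}$$

Xu [2018] applied Riemannian gradient descent to Problem (1) with a shift-and-inverted matrix $\mathbf B=(\sigma\mathbf I-\mathbf A)^{-1}$ and asked how much the step-size scheme matters. One scheme gives the shift-and-inverted power method (SI-PM) [Garber et al., 2016], and Xu analyzed constant step-sizes. The scheme that won on real data was a third one: the step-sizes of Barzilai and Borwein [1988], used with absolute values and with no line search. It came without a guarantee.

There are good reasons for this gap. BB steps increase the objective from time to time. They converge on strictly convex quadratics [Raydan, 1993], but can cycle even on strongly convex functions [Burdakov et al., 2019]. On the sphere the curvature changes sign, so a BB step can be arbitrarily long or arbitrarily short. Indeed, Jiang and Dai [2013] showed that unmodified BB-like eigensolvers need not converge.

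In this work, we determine the global behavior of the method on Problem (1).

- Every step-size sequence that does not exceed the long BB step, and stays away from zero and infinity, converges to a *global* minimizer (Theorem 3.1). The geometric mean of the two BB steps does so without any safeguard.
- The unmodified long rule either converges to a global minimizer or approaches an explicit 4-cycle. The second outcome has measure zero (Theorem 3.2).
- The error is $O\big((\frac{\kappa-1}{\kappa+1})^t\big)$, where $\kappa$ is the spread of the spectrum divided by the eigengap (Theorem 3.3).
- The short rule obeys an explicit global bound (Theorem 3.4). It does need a floor on the step-size, since otherwise it stalls on an open set of starts (Proposition 4.1).

The leading eigenvalue may have any multiplicity throughout.

Section 2 reviews earlier work. Section 3 presents the solver and its analysis, Section 4 gives examples that delimit the theorems, and Section 5 discusses what remains open.

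## 2 Related Work

Most of the theory of BB steps concerns strictly convex quadratics. Raydan [1993] proved global convergence by an induction over the spectrum, and Dai and Liao [2002] showed that the convergence is R-linear. Li and Sun [2021] obtained the factor $1-1/\kappa$. Yang and Yuan [2026a] found the sharp factor $\frac{\kappa-1}{\kappa+1}$ and extended it locally to nonlinear Euclidean problems. They also constructed a Lyapunov function for the quadratic case [Yang and Yuan, 2026b]. Our Lemma 3.8 is a quantitative form of Raydan's induction. The proof of Theorem 3.3 combines that induction with a scalar inequality of Yang and Yuan.

On manifolds, BB steps are usually globalized by a non-monotone line search [Wen and Yin, 2013, Jiang and Dai, 2015, Iannazzo and Porcelli, 2018], and the resulting guarantees concern stationarity. The closest work to ours is Jiang and Dai [2013]. They showed by example that feasible BB-like methods for the extreme eigenvalue problem can cycle or stop at a non-stationary point, and they restored convergence with a safeguard and a line search. The possibility of failure is therefore known. Our contribution is to classify the failures of the long rule, to show that they are negligible, and to remove the line search.

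Gradient descent on Problem (1) has been analyzed for small constant steps [Xu, 2018, Xu and Li, 2021]. Recently, Lu et al. [2026] treated large or rescaled steps, under which the iterates oscillate. Monotonicity of the eigenvalues of compressions is known for the Toda flow and subspace iteration [Lagarias, 1991]. Our potential is of this type, adapted to shifts that lie inside the spectrum and arrive with a delay. Table 1 summarizes the comparison.

Table 1: Guarantees for BB step-sizes.

| Paper | Problem | Line search | Guarantee |
|---|---|---|---|
| Raydan [1993], Dai and Liao [2002] | convex quadratic | no | global, R-linear |
| Yang and Yuan [2026a] | convex quadratic | no | global, factor $\frac{\kappa-1}{\kappa+1}$ |
| Yang and Yuan [2026a] | nonlinear, Euclidean | no | local, factor $\frac{\kappa-1}{\kappa+1}$ |
| Jiang and Dai [2013, 2015] | sphere, Stiefel | yes | stationarity |
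| Xu [2018] | Problem (1) | no | empirical |
| This work | Problem (1) | no | global minimizer, factor $\frac{\kappa-1}{\kappa+1}$ |

## 3 Barzilai-Borwein Riemannian Gradient Descent Solver

Let $\mathbf B$ have eigenvalues $\mu_1=\dots=\mu_p>\mu_{p+1}\ge\dots\ge\mu_n$ with $p<n$. Let the columns of $\mathbf V_p$ be an orthonormal basis of the leading eigenspace. Put

$$\tau=\mu_1-\mu_{p+1},\qquad D=\mu_1-\mu_n,\qquad \kappa=D/\tau .$$

Norms are Euclidean. We always assume $\mathbf V_p^\top\mathbf x_0\ne\mathbf 0$, which is necessary for success and holds almost surely for a random start. The target is $\mathbf v=\mathbf V_p\mathbf V_p^\top\mathbf x_0/\|\mathbf V_p^\top\mathbf x_0\|$. We write $\theta(\mathbf x)$ for the angle between $\mathbf x$ and the leading eigenspace, and $\theta_t=\theta(\mathbf x_t)$.

The Riemannian gradient of Problem (1) is $\mathbf g(\mathbf x)=-(\mathbf I-\mathbf x\mathbf x^\top)\mathbf B\mathbf x$. Let $\mathbf g_t=\mathbf g(\mathbf x_t)$, $\mathbf s_t=\mathbf x_t-\mathbf x_{t-1}$ and $\mathbf y_t=\mathbf g_t-\mathbf g_{t-1}$. The long and short BB step-sizes, in the form used by Xu [2018], are

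$$\alpha_t^{L}=\frac{\|\mathbf s_t\|^2}{|\mathbf s_t^\top\mathbf y_t|}\ \ge\ \alpha_t^{S}=\frac{|\mathbf s_t^\top\mathbf y_t|}{\|\mathbf y_t\|^2}.$$

If $\alpha_t=\infty$, the update is defined by continuity as $\mathbf x_{t+1}=-\mathbf g_t/\|\mathbf g_t\|$.

---
**Algorithm 1** BB Riemannian Gradient Descent Eigensolver

1. **Input:** matrix $\mathbf B$, unit vector $\mathbf x_0$, and first step-size $\alpha_0>0$.
2. **for** $t=0,1,\dots$ **do**
3. &emsp; compute $\mathbf g_t$, and stop if $\mathbf g_t=\mathbf 0$
4. &emsp; if $t\ge1$, choose $\alpha_t\in(0,\alpha_t^L]$
5. &emsp; set $\mathbf x_{t+1}=(\mathbf x_t-\alpha_t\mathbf g_t)/\|\mathbf x_t-\alpha_t\mathbf g_t\|$
6. **end for**
---

### 3.1 Analysis

Let $\mathbf H=\mu_1\mathbf I-\mathbf B\succeq0$, with distinct positive eigenvalues $\tau=d_1<\dots<d_r=D$. For a unit vector $\mathbf x$ that is not an eigenvector, define

$$\delta(\mathbf x)=\mathbf x^\top\mathbf H\mathbf x,\qquad \gamma(\mathbf x)=\frac{\mathbf g(\mathbf x)^\top\mathbf H\mathbf g(\mathbf x)}{\|\mathbf g(\mathbf x)\|^2},\qquad \nu(\mathbf x)=\frac{\mathbf x^\top\mathbf H^3\mathbf x}{\mathbf x^\top\mathbf H^2\mathbf x}.$$

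We use the formula for $\delta$ at eigenvectors too. Since $\mathbf g(\mathbf x)=\mathbf H\mathbf x-\delta(\mathbf x)\mathbf x$, the iterate $\mathbf x_{t+1}$ is a positive multiple of $(h_t\mathbf I-\mathbf H)\mathbf x_t$, where

$$h_t=\delta(\mathbf x_t)+1/\alpha_t .$$

Let $\mathbf e_0=\mathbf v$. For $j\ge1$, let $\mathbf e_j$ be a unit eigenvector for $d_j$ along the component of $\mathbf x_0$ in that eigenspace, chosen arbitrarily if the component vanishes. The iterates stay in the span of these vectors. We restrict everything to this span, so that $\mathbf H=\mathrm{diag}(0,d_1,\dots,d_r)$.

Write $\mathbf x=(1,\mathbf z)/\sqrt{1+\|\mathbf z\|^2}$, and let $\mathbf H$ act on $\mathbf z$ as $\mathrm{diag}(d_1,\dots,d_r)$. Then

$$\|\mathbf z_t\|=\tan\theta_t,\qquad z_{t+1,j}=(1-d_j/h_t)\,z_{t,j}. \tag{2}$$

The algorithm stops only if $\mathbf z_t=\mathbf 0$, that is, at $\mathbf v$. We count this as convergence and assume $\mathbf z_t\neq\mathbf 0$ in the proofs. The moments $m_i=\mathbf z^\top\mathbf H^i\mathbf z$ have nondecreasing ratios $m_{i+1}/m_i\in[\tau,D]$ by Cauchy-Schwarz, and $\nu=m_3/m_2$.

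Our potential function looks at the directions orthogonal to the iterate:

$$\chi(\mathbf x)=\min_{\mathbf u\perp\mathbf x,\ \|\mathbf u\|=1}\mathbf u^\top\mathbf H\mathbf u,\qquad \Psi_t=\min\{\chi(\mathbf x_t),\,h_t\}.$$

A gradient step of any length keeps $\chi(\mathbf x_{t+1})\ge\Psi_t$. The gradient is one of the directions $\mathbf u$, and a BB step therefore keeps $h_{t+1}\ge\chi(\mathbf x_t)$. Hence $\Psi_t$ never decreases. The main results follow.

**Theorem 3.1** *Suppose that $\inf_t\alpha_t>0$ and $\sup_t\alpha_t\|\mathbf g_t\|<\infty$ in Algorithm 1. Then $\mathbf x_t\to\mathbf v$ R-linearly. In particular, for any $\alpha_0>0$, any $\alpha_{\min}\in(0,1/D]$ and any finite $\alpha_{\max}\ge\alpha_{\min}$, this holds for:*

*(a) any choices in $[\alpha_t^S,\alpha_t^L]$, such as the long, short, alternating or adaptive rule, clipped to $[\alpha_{\min},\alpha_{\max}]$;*

*(b) $\alpha_t=\max\{\alpha_t^S,\alpha_{\min}\}$;*

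*(c) the geometric mean $\alpha_t=\|\mathbf s_t\|/\|\mathbf y_t\|$, with no safeguard.*

**Theorem 3.2** *Let $\alpha_t=\alpha_t^L$ for all $t\ge1$. Then either $\mathbf x_t\to\mathbf v$ R-linearly, or for some $j$ the iterates approach the cycle*

$$\cos\omega\;\mathbf v+\sin\omega\;\mathbf e_j,\qquad \omega=\tfrac{\pi}{8},\ -\tfrac{3\pi}{8},\ -\tfrac{\pi}{8},\ \tfrac{3\pi}{8}. \tag{3}$$

*The pairs $(\mathbf x_0,\alpha_0)$ for which the second outcome occurs form a set of measure zero.*

**Theorem 3.3** *Suppose that $\kappa>1$, $\mathbf x_t\to\mathbf v$, and $\alpha_t^S\le\alpha_t\le\alpha_t^L$ for all large $t$. Then $\tan\theta_t=O(q^t)$, where $q=\frac{\kappa-1}{\kappa+1}$. This covers rules (a) and (b) when $\alpha_{\min}<1/D$ and $\alpha_{\max}>1/\tau$.*

The constant in Theorem 3.3 may depend on the trajectory. The factor $q$ is that of the best constant step-size, $2/(\tau+D)$, which requires knowledge of the spectrum. For $\mathbf B\succ0$, the power method has the factor $\mu_{p+1}/\mu_1>1-1/\kappa>q$.

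**Theorem 3.4** *Suppose that $\alpha_0\le1/D$ and $0<\alpha_t\le\max\{\alpha_t^S,1/D\}$ for $t\ge1$. Then for all $T$,*

$$\tan\theta_T\le\kappa^8\exp\Big(-\frac{\tau}{8}\sum_{t<T}\min\{\alpha_t,1/D\}\Big)\tan\theta_0 .$$

Now let $\mathbf A\succeq0$ have eigenvalues $\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\cdots$, and put $\Delta_p=\lambda_1-\lambda_{p+1}$. As in Xu [2018], suppose that a shift $\sigma=\lambda_1+c\Delta_p$ with $c\in[\frac14,\frac32]$ is given, and let $\mathbf B=(\sigma\mathbf I-\mathbf A)^{-1}$. Then $\kappa\le1+c$. So BB steps have factor at most $\frac{c}{2+c}$, against $\frac{c}{1+c}$ for SI-PM. The linear systems need not be solved exactly.

**Corollary 3.5** *Replace each product $\mathbf B\mathbf x$ by a suitable fixed number $K=O(\sqrt{\lambda_1/\Delta_p})$ of iterations of Nesterov's accelerated gradient method, started at zero. Take $\alpha_0=\Delta_p/5$ and $\alpha_t=\max\{\alpha_t^S,\Delta_p/5\}$, computed from the inexact gradients. Then $\tan\theta_t\le5^8e^{-t/250}\tan\theta_0$. Thus any accuracy $\tan\theta_t\le\epsilon\le\frac12\tan\theta_0$ costs $O\big(\sqrt{\lambda_1/\Delta_p}\,\log\frac{\tan\theta_0}{\epsilon}\big)$ products with $\mathbf A$.*

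The proofs use three lemmas, which are proved in the supplementary material.

**Lemma 3.6** *Consider one step $\mathbf x\to\mathbf x'$ with $\mathbf z\neq\mathbf 0$ and step-size $\alpha\in(0,\infty]$. Let $\varphi=\arctan(\alpha\|\mathbf g(\mathbf x)\|)$ be its angle. Put $\mathbf s=\mathbf x'-\mathbf x$, $\mathbf y=\mathbf g(\mathbf x')-\mathbf g(\mathbf x)$ and $\ell'=\mathbf s^\top\mathbf y/\|\mathbf s\|^2$.*

*(i) $|\gamma(\mathbf x)-\delta(\mathbf x')|\le|\ell'|\le D$. If $\alpha<\infty$, then $\ell'=\frac{1+\sec\varphi}{2}\,(\gamma(\mathbf x)-\delta(\mathbf x'))$.*

*(ii) If $\mathbf x=\cos\omega\,\mathbf e_0+\sin\omega\,\mathbf e_j$ with $0<|\omega|<\frac\pi2$, then $\mathbf x'$ has the same form with $\omega'=\omega-\varphi\,\mathrm{sgn}\,\omega$. Moreover, $\|\mathbf g(\mathbf x)\|=\frac{d_j}{2}|\sin2\omega|$ and $\ell'=\frac{d_j}{2}(1+\cos\varphi)\cos(\omega+\omega')$.*

*(iii) $\gamma(\mathbf x)\ge\nu(\mathbf x)\cos^2\theta(\mathbf x)$.*

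*(iv) $\|\mathbf g\|\le D/2$ everywhere, $0<\|\mathbf y\|\le2D\|\mathbf s\|$, and $\|\mathbf g(\mathbf x')\|\,\|\mathbf s\|\le2\sqrt2\,\|\mathbf y\|$.*

*(v) If $\tan\varphi\le\frac34$ and $0<\alpha'\le\max\{|\mathbf s^\top\mathbf y|/\|\mathbf y\|^2,\,1/D\}$, then $\alpha'\|\mathbf g(\mathbf x')\|\le\frac34$ and $\delta(\mathbf x')+1/\alpha'\ge\frac23\nu(\mathbf x)$.*

**Lemma 3.7** *The function $\chi$ is continuous. Let $\mathbf z\ne\mathbf 0$ and $h\ge\delta(\mathbf x)$, and let $\mathbf x'$ be the normalization of $(h\mathbf I-\mathbf H)\mathbf x$.*

*(i) $0<\chi(\mathbf x)\le\min\{d_1,D\cos^2\theta(\mathbf x)\}$, and $\chi(\mathbf x)<d_1$ if $z_1\neq0$.*

*(ii) $\gamma(\mathbf x)\ge\chi(\mathbf x)$, with equality only if $\mathbf x\in\mathrm{span}(\mathbf e_0,\mathbf e_j)$ for some $j$.*

*(iii) $\chi(\mathbf x')\ge\min\{\chi(\mathbf x),h\}$. If both sides equal some $c<d_1$, then $h=\delta(\mathbf x)=c$.*

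**Lemma 3.8** *Suppose that (2) holds with $h_t>0$, and that $h_{t+1}\ge\frac23\nu(\mathbf x_t)$ for $0\le t<T$. Put $q_t=\max\{\frac78,1-\tau/h_t\}$ and $M=\max\{1,2D/h_0-1\}$. Then*

$$\|\mathbf z_T\|\le M^2\kappa^8\,\|\mathbf z_0\|\prod_{t<T}q_t .$$

**Proof of Theorem 3.1**

*Step 1: the potential is monotone.* Since $1/\alpha_{t+1}\ge1/\alpha_{t+1}^L$, Lemma 3.6(i) gives

$$h_t\ge\delta(\mathbf x_t),\qquad h_{t+1}\ge\gamma(\mathbf x_t). \tag{4}$$

By Lemma 3.7(ii) and (iii), $\Psi_{t+1}\ge\Psi_t$. Hence, for all $t$,

$$\cos^2\theta_t\ge\Psi_0/D>0,\qquad \Psi_0\le h_t\le D+1/\inf_i\alpha_i . \tag{5}$$

*Step 2: one close approach suffices.* Suppose that $\liminf\|\mathbf z_t\|=0$. Choose $t_0$ with $(2D/\Psi_0)^2\kappa^8\|\mathbf z_{t_0}\|\le\frac12$. Whenever $\|\mathbf z_t\|\le\frac12$, (4) and Lemma 3.6(iii) give $h_{t+1}\ge\frac45\nu(\mathbf x_t)$. Lemma 3.8, started at $t_0$, then shows by induction that $\|\mathbf z_t\|\le\frac12\prod_{t_0\le i<t}q_i$ for all $t\ge t_0$. By (5), $\sup q_i<1$, so the convergence is R-linear.

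*Step 3: limit orbits.* Suppose instead that $\liminf\|\mathbf z_t\|>0$. By (5), the states $(\mathbf z_t,h_t)$ stay in a compact subset of $\{\mathbf z\neq\mathbf 0,\ h>0\}$. Call a two-sided sequence a *limit orbit* if it is a pointwise limit of the shifts $(\mathbf z_{t_i+t},h_{t_i+t})_{t}$ for some $t_i\to\infty$. By a diagonal argument, every limit point of the states lies on a limit orbit. By continuity, limit orbits satisfy (2) and (4).

Let $k$ be the least index for which $z_{t,k}$ does not tend to zero. Define $\tilde\chi$ and $\tilde\Psi$ in the same way as $\chi$ and $\Psi$, after deleting the coordinates $1,\dots,k-1$ of $\mathbf z$ and $\mathbf H$. These are continuous functions of the state. The deleted coordinates vanish on limit orbits, so Lemma 3.7 applies there with $d_k$ in place of $d_1$. Thus $\tilde\Psi$ is nondecreasing on every limit orbit.

Consider a stretch of a limit orbit on which $\tilde\Psi$ equals a constant $c<d_k$. The equality cases of Lemma 3.7 give two implications.

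- If $\tilde\chi(\mathbf x_{t+1})=c$, then $h_t=\delta(\mathbf x_t)=c$.
- If $h_{t+1}=c$, then $c\ge\gamma(\mathbf x_t)\ge\tilde\chi(\mathbf x_t)\ge c$. So $\tilde\chi(\mathbf x_t)=c$, and $\mathbf x_t$ lies in a plane $\mathrm{span}(\mathbf e_0,\mathbf e_j)$.

One of the two premises holds at the last time of the stretch, and they alternate as we go backward. So any such stretch of five consecutive states contains times $t,t+1,t+2$ with

$$h_t=\delta(\mathbf x_t)=h_{t+2}=\delta(\mathbf x_{t+2})=c,\qquad \mathbf x_{t+1}\in\mathrm{span}(\mathbf e_0,\mathbf e_j)\ \text{ for some } j. \tag{6}$$

Let $c_*$ be the minimum of $\tilde\Psi$ over all limit points. Some limit point has $z_k\ne0$, so $c_*<d_k$ by Lemma 3.7(i).

*Step 4: conclusion.* Take a limit orbit through a minimizer of $\tilde\Psi$. By monotonicity, $\tilde\Psi=c_*$ at all earlier times, so (6) occurs. On the other hand, with $\Gamma=\sup\alpha_t\|\mathbf g_t\|$, every limit point satisfies $h-\delta(\mathbf x)\ge\|\mathbf g(\mathbf x)\|/\Gamma>0$. This contradicts (6), so Step 2 applies.

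Finally, Lemma 3.6(i) gives $\alpha_t^L\ge1/D$, so rules (a)–(c) satisfy $\alpha_t\le\alpha_t^L$. They meet the other two hypotheses by Lemma 3.6(iv) and $\alpha_t^S\le\|\mathbf s_t\|/\|\mathbf y_t\|$. $\square$

**Proof of Theorem 3.2**

Since $\alpha_t^L\ge1/D$, Steps 1–3 above apply. Assume that $\liminf\|\mathbf z_t\|>0$. The long rule is a continuous map on the states, so limit orbits obey it too.

*Step 1: the equality case is the cycle.* Suppose that (6) holds. The factors $1-d_i/c$ with $i\ge k$ are nonzero, so $\mathbf x_t$ lies in the same plane as $\mathbf x_{t+1}$. By symmetry, let its angle $\omega$ be positive. We use Lemma 3.6(ii).

Since $h_t=\delta(\mathbf x_t)$, we have $\alpha_t=\infty$, and $\mathbf x_{t+1}$ has angle $\omega-\frac\pi2$. Then $1/\alpha_{t+1}=\frac{d_j}{2}\sin2\omega=\|\mathbf g_{t+1}\|$. So the next step has angle $\frac\pi4$, and $\mathbf x_{t+2}$ has angle $\omega-\frac\pi4$. Now $\delta(\mathbf x_t)=\delta(\mathbf x_{t+2})$ forces

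$$\omega=\tfrac\pi8,\qquad c=d_j\sin^2\tfrac\pi8 . \tag{7}$$

As $\alpha_{t+2}=\infty$, the state at time $t+2$ is the mirror image of the state at time $t$. The orbit is therefore on the cycle (3).

*Step 2: the trajectory approaches one cycle.* We claim that $\tilde\Psi_t\to c_*$ along the actual trajectory. Otherwise, choose $c$ with $c_*<c<\min\{\limsup\tilde\Psi_t,\,d_k\}$ that is not one of the finitely many values (7).

For all large $t$, $\tilde\Psi_t\ge c$ implies $\tilde\Psi_{t+4}>c$. Indeed, infinitely many exceptions would give a limit orbit with $\tilde\Psi=c$ at five consecutive times, which (7) forbids. Hence $\tilde\Psi_t\ge c$ along an infinite arithmetic progression of difference four. By monotonicity on limit orbits, $\tilde\Psi\ge c$ at every limit point. This contradicts $c_*<c$.

So $\tilde\Psi\equiv c_*$ on every limit orbit. By Step 1, each limit orbit is the cycle (3), with $j$ determined by $c_*$. This proves the dichotomy.

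*Step 3: preimages of null sets are null.* Let $G(\mathbf z,\ell)=(\mathbf z',\ell')$ be the result of a step with $h=\delta+\ell$. This map is analytic where $\mathbf z\ne\mathbf 0$ and $h>0$. The algorithm iterates $F(\mathbf z,\ell)=G(\mathbf z,|\ell|)$ from $(\mathbf z_0,1/\alpha_0)$.

In the variables $(\mathbf z,\alpha)$ with $\alpha=1/\ell$, Equation (2) and Lemma 3.6(i) show that $G$ extends analytically across $\alpha=0$, with

$$\mathbf z'=\mathbf z-\alpha\mathbf H\mathbf z+O(\alpha^2),\qquad \ell'=\gamma(\mathbf z)-\delta(\mathbf z')+O(\alpha^2).$$

Its Jacobian determinant at $\alpha=0$ is

$$\det\begin{pmatrix}\mathbf I&-\mathbf H\mathbf z\\(\nabla\gamma-\nabla\delta)^\top&\nabla\delta^\top\mathbf H\mathbf z\end{pmatrix}=\nabla\gamma^\top\mathbf H\mathbf z .$$

On the $j$-th axis we have $\gamma=d_j/(1+z_j^2)$, so the determinant is nonzero there. Every connected component of $\{\mathbf z\ne\mathbf 0\}$ meets an axis. By analyticity, $G$ is a local diffeomorphism outside a null set. Hence $F^{-1}$ maps null sets to null sets.

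*Step 4: the cycle traps only a null set.* Near the cycle state with $\omega=\frac\pi8$ and $\ell=0$, use the coordinates

$$\xi=\arctan z_j-\tfrac\pi8,\qquad w=2\sqrt2\,\ell/d_j,\qquad \boldsymbol\zeta=(z_i)_{i\ne j}.$$

Let $\mathcal T$ be $F^2$ followed by the reflection $z_j\mapsto-z_j$, which commutes with $F$. On the half-space $\pm w\ge0$, the map $\mathcal T$ agrees near the origin with an analytic map $\mathcal T_\pm$ that fixes the origin. We obtain $\mathcal T_\pm$ by replacing $|\ell|$ by $\pm\ell$ in the first step. The intermediate value of $\ell$ is positive, so the second step is analytic.

Put $\tilde w=\pm w$ and apply Lemma 3.6(ii) to first order. The first step has angle $\frac\pi2-\tilde w$ and leads to $-\frac{3\pi}8+\xi+\tilde w$. The angle of the second step has cotangent

$$\frac{(1+\tilde w)(1+2\xi+\tilde w)}{1+2\xi+2\tilde w}=1+O(\xi^2+w^2).$$

It leads to $-\frac\pi8+\xi+\tilde w$, with new $\ell$ equal to $d_j(1+\frac1{\sqrt2})(\xi+\tilde w)$. Sign changes of the other coordinates commute with $G$, so the derivative is block diagonal:

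$$D\mathcal T_\pm(\mathbf 0):\ (\xi,w,\boldsymbol\zeta)\mapsto\big(-(\xi\pm w),\ (2+2\sqrt2)(\xi\pm w),\ \boldsymbol\Lambda\boldsymbol\zeta\big).$$

Here $\boldsymbol\Lambda$ is diagonal and is the same for both signs.

Let $\mathcal W$ be the set of points whose $\mathcal T$-orbit stays in a small closed ball around the origin. If some $|\Lambda_{ii}|>1$, then (2) shows that $\mathcal W\subseteq\{z_i=0\}$, which is null.

Otherwise, change coordinates to $a=w/(2+2\sqrt2)$ and $\mathbf b=(\xi+a,\boldsymbol\zeta)$. Both derivatives satisfy

$$|a'|\ge(1+2\sqrt2)|a|-\|\mathbf b\|,\qquad\|\mathbf b'\|\le\|\mathbf b\|.$$

So in a small enough ball, each $\mathcal T_\pm$ preserves the condition $\|\Delta\mathbf b\|\le\frac12|\Delta a|$ on the difference of two points, and multiplies such a $|\Delta a|$ by at least 3.

Fix a line parallel to the $a$-axis. Two points of $\mathcal W$ on this line that use the same signs in their first $N$ iterations are within $O(3^{-N})$ of each other. There are $2^N$ sign sequences, so $\mathcal W$ meets the line in a set of length $O((2/3)^N)$ for every $N$. The set $\mathcal W$ is closed, and Fubini's theorem shows that it is null.

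A trajectory that approaches a cycle enters one of the finitely many sets $\mathcal W$. By Step 3, the initial states $(\mathbf z_0,1/\alpha_0)$ of such trajectories form a null set. For a uniformly random $\mathbf x_0$, the vector $\mathbf z_0$ consists of independent chi variables divided by a further independent one, so it has a density. This completes the proof. $\square$

**Proof of Theorem 3.3**

As functions of $\mathbf z$, both $\mathbf x$ and $\mathbf g$ are smooth at $\mathbf 0$, with differentials $\mathbf z\mapsto(0,\mathbf z)$ and $\mathbf z\mapsto(0,\mathbf H\mathbf z)$. Also, $\mathbf z_{t+1}-\mathbf z_t$ is parallel to $\mathbf H\mathbf z_t$. With moments taken at $\mathbf z_t$, it follows that

$$1/\alpha^L_{t+1}=m_3/m_2+o(1),\qquad 1/\alpha^S_{t+1}=m_4/m_3+o(1).$$

In particular, the clipping in the statement is eventually inactive.

Since $\delta(\mathbf x_t)\to0$, the number $h_{t+1}$ lies between these two ratios up to $o(1)$. Each ratio is an average of the $d_j$ with weights comparable to $z_{t,j}^2/\|\mathbf z_t\|^2$. So for any fixed $\eta\in(0,1)$ there is a constant $K$ such that, for all large $t$ and all $j$, we have $h_t\ge\tau/2$ and

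$$h_t<\tfrac{d_j}{1+\eta}\ \Longrightarrow\ \|\mathbf z_{t-1}\|\le K\max_{i<j}|z_{t-1,i}|, \tag{8}$$

$$h_t>\tfrac{d_j}{1-\eta}\ \Longrightarrow\ \|\mathbf z_{t-1}\|\le K\max_{i>j}|z_{t-1,i}|. \tag{9}$$

When the index set is empty, the premise does not occur. Put $\vartheta=1/(\kappa+1)$, and fix $\eta$ so small that $\eta^\vartheta\le q$ and $\eta^{1-\vartheta}(2\kappa)^\vartheta\le q$. Define

$$\rho_t=\max\{1-\tau/h_t,\ \eta\},\qquad E_t=\prod_{i<t}\rho_i .$$

We use the following fact twice. Let $a_t\ge0$ satisfy $a_{t+1}\le K'a_t$ for all large $t$. Suppose also that for all large $t$, either $a_{t+1}\le a_t$ or $a_{t-1}\le K'$. Then $a_{t+1}\le\max\{a_t,K'^3\}$ eventually, so the sequence is bounded.

First, $|z_{t,j}|/E_t$ is bounded, by upward induction on $j$. If $h_t\ge d_j/(1+\eta)$, then $|1-d_j/h_t|\le\rho_t$, and the ratio does not increase. Otherwise, (8) and the induction hypothesis bound it at time $t-1$.

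Second, $E_t^{1-\vartheta}|z_{t,j}|^\vartheta/q^t$ is bounded, by downward induction on $j$. In view of (9), it suffices to show that $\rho_t^{1-\vartheta}|1-d_j/h_t|^\vartheta\le q$ when $h_t\le d_j/(1-\eta)$. If $\rho_t=\eta$ or $h_t>d_j$, this holds by the choice of $\eta$. In the remaining case, the weighted AM-GM inequality gives, as in Yang and Yuan [2026a],

$$\Big(1-\frac\tau{h_t}\Big)^{1-\vartheta}\Big(\frac{d_j}{h_t}-1\Big)^{\vartheta}\le(1-\vartheta)\Big(1-\frac\tau{h_t}\Big)+\vartheta\Big(\frac D{h_t}-1\Big)=q .$$

Combining the two bounds yields $|z_{t,j}|=O(E_t^{1-\vartheta}|z_{t,j}|^\vartheta)=O(q^t)$. $\square$

**Proof of Theorem 3.4**

By Lemma 3.6(iv), $\alpha_0\|\mathbf g_0\|\le\frac12$. Lemma 3.6(v) and induction give $\alpha_t\|\mathbf g_t\|\le\frac34$ and $h_{t+1}\ge\frac23\nu(\mathbf x_t)$ for all $t$. Since $h_0\ge D$, Lemma 3.8 applies with $M=1$. Finally, $h_t\le D+1/\alpha_t$ implies

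$$1-q_t=\min\{\tfrac18,\tau/h_t\}\ge\tfrac\tau8\min\{\alpha_t,1/D\}.\qquad\square$$

**Proof of Corollary 3.5**

The function $l(\mathbf w)=\frac12\mathbf w^\top(\sigma\mathbf I-\mathbf A)\mathbf w-\mathbf x^\top\mathbf w$ is $(\Delta_p/4)$-strongly convex and $\sigma$-smooth, and $\sigma\le\frac52\lambda_1$. The constant-momentum accelerated method with these parameters satisfies [Nesterov, 2004, Section 2.2]

$$l(\mathbf w_K)-\min l\le2\big(1-\sqrt{\Delta_p/(4\sigma)}\big)^K\,(l(\mathbf 0)-\min l).$$

Its output is $\hat{\mathbf B}\mathbf x$, where $\hat{\mathbf B}$ is a fixed polynomial in $\mathbf A$. The inexact method is therefore exactly Algorithm 1 applied to $\hat{\mathbf B}$.

Take $\mathbf x$ to be an eigenvector in the bound above. For some $K=O(\sqrt{\lambda_1/\Delta_p})$, the eigenvalues of $\hat{\mathbf B}$ then satisfy $|\hat\mu_i-\mu_i|\le\mu_i/10$. Since $\mu_{p+1}\le\frac35\mu_1$, the matrix $\hat{\mathbf B}$ has the same leading eigenspace as $\mathbf A$, with gap $\hat\tau\ge0.24\mu_1$ and spread $\hat D\le1.1\mu_1$. From $\frac23\le\mu_1\Delta_p\le4$ we get $\Delta_p/5\le1/\hat D$ and $\hat\tau\Delta_p/40\ge1/250$. Theorem 3.4 gives the claim. $\square$

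## 4 Examples

We report no numerical experiments. Instead, two exact examples show that the qualifications in the theorems are needed.

### 4.1 Cycling of the Long Rule

Take $\mathbf B=\mathrm{diag}(1,0)$, $\mathbf x_0=(\cos\frac{3\pi}8,\sin\frac{3\pi}8)$ and $\alpha_0=2\sqrt2$. By Lemma 3.6(ii), the long rule runs through the cycle (3), with step-sizes alternating between $2\sqrt2$ and $\infty$. So the second outcome in Theorem 3.2 does occur. By continuity, nearby convergent trajectories follow the cycle for arbitrarily long. The unmodified long rule therefore has no iteration bound that depends only on $\kappa$, $\theta_0$ and the accuracy.

### 4.2 Stalling of the Short Rule

**Proposition 4.1** *Let $\mathbf B$ have at least three distinct eigenvalues, and let $\alpha_t=\alpha_t^S$ for $t\ge1$. For every sufficiently small $\alpha_0>0$, there is a nonempty open set of starts from which $\mathbf x_t$ converges to a vector that is not an eigenvector.*

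**Proof** At a point $\mathbf x$ of the sphere, write $\mathbf g=b\,\mathbf q$ with $b=\|\mathbf g\|$. Write $\mathbf H\mathbf q=b\mathbf x+\gamma\mathbf q+\beta\mathbf q'$ with $\mathbf x,\mathbf q,\mathbf q'$ orthonormal, and put $f=\delta-\gamma$. Differentiating a step with respect to $\alpha$ at $\alpha=0$ gives

$$\dot\delta=-2b^2,\qquad \dot{\mathbf g}=b\,(b\mathbf x+f\mathbf q-\beta\mathbf q'),\qquad \dot\gamma=2(b^2-\beta^2).$$

Together with Lemma 3.6(i), this shows that the next values of $f$ and of the step-size are

$$f_+=f+(2\beta^2-4b^2)\alpha+O(\alpha^2),\qquad \alpha_+=\frac{|f-2b^2\alpha|+O(\alpha^2)}{b^2+\beta^2+f^2+O(\alpha)}. \tag{10}$$

Consider the symmetric tridiagonal matrix with diagonal $(0,0,c)$ and off-diagonal $(\sqrt{5/12},\sqrt{7/12})$. As $c$ runs from $-\infty$ to $\infty$, the relative position of its middle eigenvalue between the other two moves continuously from 1 to 0. So it equals $d_1/d_2$ for some $c$. Rescaling $\mathbf H$ only rescales the step-sizes. After such a rescaling, there is therefore a point $\mathbf x_*$ with $f=0$, $b^2=\frac5{12}$ and $\beta^2=\frac7{12}$. It is not orthogonal to the leading eigenspace, because the tridiagonal matrix is unreduced.

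Put $\varrho=\alpha/f$. For $\varrho$ near $\frac23$, and as $(\mathbf x,\alpha)\to(\mathbf x_*,0)$, Equation (10) becomes

$$f_+=\big(1-\tfrac\varrho2+o(1)\big)f,\qquad \varrho_+=\frac{1-5\varrho/6}{1-\varrho/2}+o(1).$$

The limiting map of $\varrho$ fixes $\frac23$ with derivative $-\frac34$. Hence it sends a short closed interval $I$ around $\frac23$ into the interior of $I$. Near $(\mathbf x_*,0)$, the condition $\varrho\in I$ is thus preserved, and it implies $0<f_+\le\frac34f$.

The step-sizes then decay geometrically, and the total displacement is $O(\alpha_0)$. A trajectory that starts close enough to $(\mathbf x_*,0)$ with $\varrho\in I$ stays in that neighborhood and converges to a point where $\mathbf g\ne\mathbf 0$. Since $\dot f=-\frac12$ at $\mathbf x_*$, the function $f$ takes all small positive values nearby. So for small $\alpha_0$, the condition $\alpha_0/f(\mathbf x_0)\in\mathrm{int}\,I$ defines a nonempty open set of such starts. $\square$

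## 5 Discussions

We have extended Raydan's global convergence theorem from convex quadratics to the Rayleigh quotient on the sphere. The long rule needs no safeguard from almost every start. The short rule needs only a positive floor, and the geometric mean needs nothing. All of them reach a leading eigenvector at an asymptotic rate no worse than that of the best constant step-size. This gives a theoretical basis for the advantage of BB steps over SI-PM observed by Xu [2018].

Several questions remain open. Our results concern a single vector and the normalization retraction, and do not cover the Stiefel manifold. Corollary 3.5 assumes that the shift is given and that the inner solver starts at zero. The warm-started solver of Xu [2018] does not act as a fixed matrix and is not covered. The global part of Theorem 3.1 uses compactness, so it gives no explicit iteration count for the clipped long rule. Finally, Theorem 3.3 is an upper bound for every trajectory, and BB steps often do much better in practice.

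## References

J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.

O. Burdakov, Y.-H. Dai, and N. Huang. Stabilized Barzilai-Borwein method. *J. Comput. Math.*, 37, 2019.

Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.*, 22:1–10, 2002.

D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. In *ICML*, 2016.

B. Iannazzo and M. Porcelli. The Riemannian Barzilai-Borwein method with nonmonotone line search and the matrix geometric mean computation. *IMA J. Numer. Anal.*, 38, 2018.

B. Jiang and Y.-H. Dai. Feasible Barzilai-Borwein-like methods for extreme symmetric eigenvalue problems. *Optim. Methods Softw.*, 28, 2013.

B. Jiang and Y.-H. Dai. A framework of constraint preserving update schemes for optimization on Stiefel manifold. *Math. Program.*, 153, 2015.

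J. C. Lagarias. Monotonicity properties of the Toda flow, the QR-flow, and subspace iteration. *SIAM J. Matrix Anal. Appl.*, 12, 1991.

D. Li and R. Sun. On a faster R-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.

Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.*, 13:321–326, 1993.

Z. Wen and W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 142, 2013.

Z. Xu. Gradient descent meets shift-and-invert preconditioning for eigenvector computation. In *NeurIPS*, 2018.

Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

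S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026a.

S. Yang and Y.-X. Yuan. Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics. arXiv:2609.12084, 2026b.

# Supplementary Material

**Proof of Lemma 3.6**

Put $C=\cos\varphi$ and $S=\sin\varphi$. Parametrize the unit circle of the plane $\mathrm{span}(\mathbf x,\mathbf g(\mathbf x))$ by arc length as $\mathbf c(t)$, with $\mathbf c(-\varphi/2)=\mathbf x$ and $\mathbf c(\varphi/2)=\mathbf x'$. Then

$$\delta(\mathbf c(t))=\bar\nu-P\cos2t-Q\sin2t$$

for some numbers $\bar\nu,P,Q$. The compression of $\mathbf H$ to the plane has eigenvalues $\bar\nu\pm R\in[0,D]$, where $R=\sqrt{P^2+Q^2}$. The plane contains $\mathbf H\mathbf x$, whose Rayleigh quotient is $\nu(\mathbf x)$. Hence

$$R\le\bar\nu,\qquad 2R\le D,\qquad \nu(\mathbf x)\le\bar\nu+R. \tag{11}$$

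The in-plane part of $\mathbf g(\mathbf c(t))$ is $(P\sin2t-Q\cos2t)\,\dot{\mathbf c}(t)$, and $\mathbf s=2\sin(\varphi/2)\,\dot{\mathbf c}(0)$. Subtracting the values at $t=\pm\varphi/2$ gives

$$\mathbf y/\|\mathbf s\|=(1+C)P\,\dot{\mathbf c}(0)+CQ\,\mathbf c(0)+\mathbf w, \tag{12}$$

where $\|\mathbf s\|\mathbf w$ is the part of $\mathbf g(\mathbf x')$ orthogonal to the plane. In particular, $\ell'=(1+C)P$.

(i) We have $\delta(\mathbf x')=\bar\nu-PC-QS$ and $\gamma(\mathbf x)=2\bar\nu-\delta(\mathbf x)=\bar\nu+PC-QS$. So $\gamma(\mathbf x)-\delta(\mathbf x')=2PC$. The claims follow from $2C\le1+C\le2$ and (11).

(ii) In this plane $\delta=d_j\sin^2\omega$, which gives the gradient and the direction of the step. Moreover, $P=\bar\nu-\delta(\mathbf c(0))=\frac{d_j}2\cos(\omega+\omega')$.

(iii) By (11), $\gamma(\mathbf x)+\delta(\mathbf x)=2\bar\nu\ge\nu(\mathbf x)$. Also $\delta(\mathbf x)=(m_1/m_0)\sin^2\theta\le\nu(\mathbf x)\sin^2\theta$.

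(iv) The gradient is unchanged if $\mathbf H$ is replaced by $\tilde{\mathbf H}=\mathbf H-\frac D2\mathbf I$, whose norm is $D/2$. So $\|\mathbf g\|\le D/2$. The identity

$$\mathbf y=\tilde{\mathbf H}\mathbf s-(\mathbf x'^\top\tilde{\mathbf H}\mathbf x')\,\mathbf s-\big(\mathbf s^\top\tilde{\mathbf H}(\mathbf x+\mathbf x')\big)\mathbf x$$

gives $\|\mathbf y\|\le2D\|\mathbf s\|$. Next, $\|\mathbf y\|\ge\mathbf x'^\top\mathbf y=S\|\mathbf g(\mathbf x)\|>0$. Therefore

$$\frac{\|\mathbf g(\mathbf x')\|\,\|\mathbf s\|}{\|\mathbf y\|}\le\Big(1+\frac1S\Big)\|\mathbf s\|=2\sin\frac\varphi2+\sec\frac\varphi2\le2\sqrt2 .$$

(v) Here $C\ge\frac45$, $S\le\frac35$ and $\|\mathbf s\|\le1$. By (11), the second claim follows once we show

$$1/\alpha'\ge PC+QS+R/3, \tag{13}$$

because then $\delta(\mathbf x')+1/\alpha'\ge\bar\nu+R/3\ge\frac23(\bar\nu+R)$.

If $\alpha'\le1/D$, then $1/\alpha'\ge2R$ gives (13), and $\alpha'\|\mathbf g(\mathbf x')\|\le\frac12$ by (iv).

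Otherwise, put $U=(1+C)|P|$ and $N=(C^2Q^2+\|\mathbf w\|^2)^{1/2}$. By (12), $0<\alpha'\le U/(U^2+N^2)$. Hence

$$\frac1{\alpha'}\ge\Big(C+\frac13\Big)|P|+\frac23|P|+\frac{C^2Q^2}{(1+C)|P|}\ge\Big(C+\frac13\Big)|P|+\sqrt{\frac{8C^2}{3(1+C)}}\;|Q| .$$

For $C\ge\frac45$ the square root exceeds $0.97$, while $S+\frac13\le\frac{14}{15}$. Since $R\le|P|+|Q|$, this proves (13).

Finally, $\|\mathbf g(\mathbf x')\|^2=(PS-QC)^2+\|\mathbf s\|^2\|\mathbf w\|^2$ and $|P|S\le U/3$. So $\|\mathbf g(\mathbf x')\|\le U/3+N$, and

$$\alpha'\|\mathbf g(\mathbf x')\|\le\frac{U^2/3+UN}{U^2+N^2}\le\frac34 .$$

The last inequality holds because the form $\frac5{12}U^2-UN+\frac34N^2$ is positive definite. $\square$

**Proof of Lemma 3.7**

The number $\chi(\mathbf x)$ is the least eigenvalue of the compression of $\mathbf H$ to $\mathbf x^\perp$, so it is continuous. It is positive because $\mathbf e_0\notin\mathbf x^\perp$, and it is at most $d_1$ by interlacing. A unit vector in $\mathrm{span}(\mathbf e_0,\mathbf x)$ orthogonal to $\mathbf x$ shows that $\chi(\mathbf x)\le D\cos^2\theta(\mathbf x)$.

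For $c\in(0,d_1)$, put

$$\Phi_{\mathbf x}(c)=\mathbf x^\top(\mathbf H-c\mathbf I)^{-1}\mathbf x .$$

This function increases strictly from $-\infty$. The number $c$ is an eigenvalue of the compression exactly when $(\mathbf H-c\mathbf I)\mathbf u\in\mathrm{span}(\mathbf x)$ for some nonzero $\mathbf u\perp\mathbf x$, that is, when $\Phi_{\mathbf x}(c)=0$. Consequently,

$$\mathrm{sgn}\,\Phi_{\mathbf x}(c)=\mathrm{sgn}\,(c-\chi(\mathbf x))\qquad\text{for }0<c<d_1. \tag{14}$$

This also holds at $\mathbf x=\mathbf e_0$. If $z_1\ne0$, then $\Phi_{\mathbf x}(c)\to+\infty$ as $c\uparrow d_1$, so $\chi(\mathbf x)<d_1$. This completes (i).

(ii) The inequality holds because $\mathbf g\perp\mathbf x$. At equality, $\mathbf g$ is an eigenvector of the compression, so $\mathrm{span}(\mathbf x,\mathbf g)$ is invariant under $\mathbf H$. The diagonal entries of $\mathbf H$ are distinct, so this span is a coordinate plane. It contains $\mathbf e_0$ because $\mathbf e_0^\top\mathbf x\neq0$.

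(iii) Expanding $h\mathbf I-\mathbf H=(h-c)\mathbf I-(\mathbf H-c\mathbf I)$ gives

$$\|(h\mathbf I-\mathbf H)\mathbf x\|^2\,\Phi_{\mathbf x'}(c)=(h-c)^2\,\Phi_{\mathbf x}(c)-(h-c)-(h-\delta(\mathbf x)).$$

Let $0<c<d_1$ and $c\le\min\{\chi(\mathbf x),h\}$. Then all three terms on the right are nonpositive, so $\chi(\mathbf x')\ge c$ by (14). Taking the supremum over such $c$ proves the inequality. If $\chi(\mathbf x')=c$ for such a $c$, then the left side is zero. All three terms vanish, which gives $h=c=\delta(\mathbf x)$. $\square$

**Proof of Lemma 3.8**

For $u\in[\tau,D]$, let $\boldsymbol\Pi_u$ be the projection onto the coordinates with $d_j\le u$. Define

$$Y_t(u)=\frac{\|\boldsymbol\Pi_u\mathbf z_t\|}{M^2(u/\tau)^8\,\|\mathbf z_0\|\prod_{i<t}q_i},\qquad k_t(u)=\max\Big\{1,\ \frac{u/h_t-1}{q_t}\Big\}.$$

By (2), $Y_{t+1}(u)\le k_t(u)Y_t(u)$. We show by induction on $t\le T$ that

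$$k_t(u)^2\,Y_t(u)\le1\qquad\text{for all }u\in[\tau,D]. \tag{15}$$

Taking $t=T$ and $u=D$ then proves the lemma. For $t=0$, (15) holds because $k_0\le M$ and $Y_0\le M^{-2}$.

Assume (15) at some $t<T$. Then $Y_t\le1$ everywhere, and $Y_{t+1}\le k_tY_t\le\sqrt{Y_t}$. It therefore suffices to prove $Y_t(u)\le k^{-4}$, where $k=k_{t+1}(u)$. This is clear if $k=1$.

Let $k>1$, and put $\nu=\nu(\mathbf x_t)$ and $u'=\frac98\nu$. By the hypothesis on $h_{t+1}$,

$$u=h_{t+1}(1+q_{t+1}k)\ge\tfrac43\,\nu\sqrt{7k/8},\qquad\text{so}\qquad \Big(\frac{u'}u\Big)^2\le\frac{729}{896\,k}.$$

In particular, $u'\in[\tau,u]$. The moment ratios of $\mathbf z_t$ are nondecreasing, so $m_3\le\nu^3m_0$. Markov's inequality gives $\|\mathbf z_t-\boldsymbol\Pi_{u'}\mathbf z_t\|^2\le(\frac89)^3\|\mathbf z_t\|^2$, and hence $\|\mathbf z_t\|\le2\|\boldsymbol\Pi_{u'}\mathbf z_t\|$. Therefore

$$Y_t(u)\le2\Big(\frac{u'}u\Big)^8Y_t(u')\le2\Big(\frac{729}{896}\Big)^4k^{-4}\le k^{-4}.\qquad\square$$
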